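# Bounds on Sum Queries for Worst-Case Recovery of Many Corrupted Labels: Within Two Queries of Optimal in Large Characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that at most $t$ of $N$ labels in a finite field of characteristic $p$ are wrong, and that an expert reports the sum of the true labels on each of $M$ subsets chosen in advance. We bound the least $M$ for which every error pattern can be corrected. Every design must satisfy $N\le M2^{M-2t+1}$. For large $N$ and $N^{2/3}(\ln N)^6\le t\le N/2$, we prove an upper bound that is within two queries of the larger of $2t+\log_2(N/t)$ and the Gilbert–Varshamov bound over $\mathbb F_p$, uniformly in $p$. In this range, if $p\ge4^t$ or the labels are real numbers, the optimum lies between $2t+\log_2(N/t)-2.1$ and $2t+\log_2(N/t)+0.5$. The proof rests on an anticoncentration estimate for kernel vectors of random binary matrices that holds for all primes at once.

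**Keywords:** corrupted label; query testing; sparse recovery; random matrix; upper bound; lower bound

**MSC:** 94B65; 60B20

## 1. Introduction

Training sets labeled by non-experts contain errors, and having an expert check every sample is expensive. In [1], Seong proposed a finite query-testing scheme for this problem. The $K$ classes are identified with the field $\mathbb F_K$. A query is a subset of the $N$ samples, and its response is the sum of their labels. For random errors, [1] gives a lower bound on the number of queries from Fano's inequality and an upper bound from maximum a posteriori decoding.

The scheme differs from ordinary syndrome coding in one respect. A sample is either in a query or not, so the query matrix has entries $0$ and $1$ however large the field is. With arbitrary entries and $K\ge N$, a Reed–Solomon code corrects any $t$ errors with exactly $2t$ responses, which is optimal. How closely can subset sums approach this?

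In this paper, we study this question for worst-case errors: one matrix must correct every pattern of at most $t$ errors. Assume that $N$ is large and $N^{2/3}(\ln N)^6\le t\le N/2$. If the characteristic is at least $4^t$, or the field is $\mathbb R$, we show that the optimal number of queries is

$$2t+\log_2(N/t)+O(1),$$

and we confine it to three consecutive integers. To our knowledge, the best previous upper bound valid throughout this range was $(2+o(1))t$ over the reals. For smaller characteristic $p$, we show that the random subsets of [1], with density $1/2$, asymptotically satisfy the same union bound on the error probability as a uniformly random matrix over $\mathbb F_p$, provided that $2t+\log_2(N/t)-1/2\le M\le N$.

## 2. Related Work

Recovery of binary labels from XOR queries is studied in [2,3]. For larger fields, the authors of [4] proved that $O(t+t\log(N/t)/\log\min(t,p))$ binary queries correct any $t$ errors in characteristic $p$. This is optimal up to a constant factor.

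The closest work is [5]. For fixed $0<\beta<1$, its authors showed that every $\beta M$ columns of a random $M\times N$ sign matrix are independent over $\mathbb R$ up to $N=M^{1+1/(2\beta)+o(1)}$, and not beyond. This gives the bound $(2+o(1))t$ quoted above. We replace the $o(t)$ term by its true value, up to an additive constant. The extreme case, in which all maximal minors of a bounded integer matrix must be nonzero, is studied in [6,7].

Our method comes from random matrix theory. In [8], Tikhomirov proved that a random $n\times n$ Bernoulli matrix is singular over $\mathbb R$ with probability $(1/2+o(1))^n$, and [9] extends this to fixed corank. These papers exclude structured kernel vectors with failure probability $C^{-n}$ for any fixed $C$. That supports a union bound over column sets only when $N/t$ is bounded. Over $\mathbb F_p$, equidistribution estimates with errors $e^{-cn}$, for a small constant $c$, are available [10,11].

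From [8] we take the threshold scale, random perturbation, and the idea of counting structured vectors by choosing the vector at random. We also use nets and tensorization as in [12], and Fourier level sets as in [13]. The new ingredients are Lemma 2 and its use on the torus in Lemma 3. They give failure probability $n^{-n/2}(\ln n)^{O(n)}$ and cover every prime.

## 3. Finite Query-Testing Scheme

### 3.1. Problem Statement

Let $\mathbf x\in\mathbb F_K^N$ be the true labels and $\mathbf c$ the known corrupted labels. The error $\mathbf s=\mathbf c-\mathbf x$ has at most $t$ nonzero entries, where $1\le t\le N/2$. The rows of $\mathbf Q\in\{0,1\}^{M\times N}$ are the queries. Subtracting the responses $\mathbf{Qx}$ from $\mathbf{Qc}$ gives

$$\mathbf y=\mathbf{Qs}.\tag{1}$$

We call $\mathbf Q$ *$t$-correcting* if $\mathbf y$ always determines $\mathbf s$. Equivalently, every $2t$ columns of $\mathbf Q$ are linearly independent. Let $M^*$ be the least number of rows of such a matrix. The identity matrix shows that $M^*\le N$.

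Rank does not change under field extension, so we may work over $\mathbb F_p$, where $p$ is the characteristic of $\mathbb F_K$. A matrix that is $t$-correcting over some $\mathbb F_p$ is also $t$-correcting over $\mathbb R$.

### 3.2. Decoding

The decoder returns a solution of (1) with the fewest nonzero entries. It succeeds on every admissible $\mathbf s$ when $\mathbf Q$ is $t$-correcting.

For the upper bound, the entries of $\mathbf Q$ are independent fair bits, and $P_E$ is the probability that $\mathbf Q$ is not $t$-correcting. Up to scalar multiples, the number of nonzero vectors of weight at most $2t$ is

$$V_p=\sum_{w=1}^{2t}\binom Nw(p-1)^{w-1}\le\Big(\frac{eN}{2t}\Big)^{2t}p^{2t-1}.\tag{2}$$

For a matrix with uniform entries in $\mathbb F_p$, the union bound on failure is $V_pp^{-M}$. We refer to $\log_pV_p$ as the Gilbert–Varshamov bound.

### 3.3. Collision Probability

Let $\mathbf r$ be a vector of independent fair bits. For a vector $\mathbf v$ over $\mathbb F_p$, define

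$$\rho(\mathbf v)=\max_{a\in\mathbb F_p}\Pr(\mathbf r\cdot\mathbf v=a).$$

Equation (12) of [1] gives the probability that $\mathbf r\cdot\mathbf v=0$ on average over the nonzero values of $\mathbf v$. Individual vectors can behave very differently. A vector with $w$ nonzero entries, all $\pm1$, has $\rho(\mathbf v)=\Omega(w^{-1/2})$ for every $p$.

To control such vectors we work on $\mathbb T=\mathbb R/\mathbb Z$. Write $\|\theta\|$ for the distance to the nearest integer. For $\mathbf u\in\mathbb T^n$, put $|\mathbf u|^2=\sum_i\|u_i\|^2$ and $\|\mathbf u\|_\infty=\max_i\|u_i\|$. For $\xi\in\mathbb Z$, the function $\varphi_{\mathbf u}(\xi)=\mathbb E\,e^{2\pi i\xi\,\mathbf r\cdot\mathbf u}$ satisfies

$$|\varphi_{\mathbf u}(\xi)|=\prod_i|\cos\pi\xi u_i|\le e^{-|\xi\mathbf u|^2}.\tag{3}$$

For an integer $B\ge1$, the Fejér kernel is

$$F_B(\theta)=\sum_{|\xi|<B}\Big(1-\frac{|\xi|}B\Big)e^{2\pi i\xi\theta}=\frac{\sin^2\pi B\theta}{B\sin^2\pi\theta}.$$

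It has integral $1$, and $F_B(0)=B$. Put $\Phi_B(\theta)=\min\{B,\,1/(4B\|\theta\|^2)\}$. The two formulas, with $2\|\theta\|\le|\sin\pi\theta|\le\pi\|\theta\|$ and $|\sin\pi B\theta|\le B|\sin\pi\theta|$, give

$$0\le F_B\le\Phi_B,\qquad |F_B'|\le10B\Phi_B,\qquad F_B(\theta)\ge0.4B\ \text{ if }\|\theta\|\le\tfrac1{2B}.\tag{4}$$

Define the concentration function, the smoothed density, and its maximum by

$$L(\mathbf u,\varepsilon)=\max_\theta\Pr(\|\mathbf r\cdot\mathbf u-\theta\|\le\varepsilon),\qquad g_{\mathbf u}(\theta)=\mathbb E F_B(\mathbf r\cdot\mathbf u-\theta),\qquad D_B(\mathbf u)=\max_\theta g_{\mathbf u}(\theta).$$

Then $D_1=1$, and appending coordinates to $\mathbf u$ cannot increase $D_B$.

On the arc of length $1/B$ centered at $j/B$, with $0<|j|\le B/2$, we have $\Phi_B\le B/(2|j|-1)^2$. Summing over all arcs gives

$$D_B(\mathbf u)\le\max_\theta\mathbb E\,\Phi_B(\mathbf r\cdot\mathbf u-\theta)\le4B\,L\big(\mathbf u,\tfrac1{2B}\big).\tag{5}$$

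Conversely, an arc of length $2\varepsilon\ge1/B$ is covered by at most $4B\varepsilon$ arcs of length $1/B$. Hence

$$L(\mathbf u,\varepsilon)\le10\varepsilon D_B(\mathbf u)\ \text{ for }\varepsilon\ge\tfrac1{2B},\qquad L(\mathbf u,0)\le D_B(\mathbf u)/B.\tag{6}$$

We also use two standard facts.

**(F1)** A real affine subspace of dimension $k$ contains at most $2^k$ binary vectors, since its points are determined by some $k$ coordinates [14].

**(F2)** If $\mathbf u$ is uniform on $\mathbb T^n$ and $\mathbf a_1,\dots,\mathbf a_k\in\mathbb Z^n$ are linearly independent, then the $\mathbf a_j\cdot\mathbf u$ are independent and uniform on $\mathbb T$.

## 4. Bounds on the Number of Queries

### 4.1. Lower Bound

The lower bound iterates Plotkin's averaging argument. Versions of the case $M=2t$ appear in [5,6].

**Theorem 1.** *Over any field, a $t$-correcting binary $M\times N$ matrix with $1\le t\le N/2$ satisfies*

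$$N\le M\,2^{M-2t+1}.$$

**Proof of Theorem 1.** Clearly $M\ge2t$. Given a binary matrix with $j$ rows, append a zero row. In each column, at most $(j+1)^2/4$ of the $j(j+1)/2$ pairs of rows disagree. Thus some pair agrees on at least a fraction $(j-1)/(2j)$ of the columns.

Keep only these columns. Delete the appended row and one original row of the pair. This leaves $j-1$ rows and preserves the linear relations among the retained columns.

Apply this step for $j=M,M-1,\dots,2t$. The result has $2t-1$ rows and at least

$$N\prod_{j=2t}^M\frac{j-1}{2j}=\frac{N(2t-1)}{M\,2^{M-2t+1}}$$

columns. Any $2t$ of its columns would be dependent, so this number is at most $2t-1$. □

### 4.2. Upper Bound

From now on, write

$$n=M,\qquad\lambda=\ln n,\qquad B_*=\lfloor2^{\,n-2n/\lambda^2}\rfloor,\qquad\rho_*=2^{-n+3n/\lambda^2}.$$

Call a nonzero vector $\mathbf v$ over $\mathbb F_p$ *concentrated* if

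$$\rho(\mathbf v)>\max\{(1+n^{-2})/p,\ \rho_*\}.$$

If $\mathbf Q$ is not $t$-correcting, it has a nonzero kernel vector with inclusion-minimal support and weight at most $2t$. Therefore

$$P_E\le P_{E1}+P_{E2}+P_{E3}.\tag{7}$$

The three terms are the probabilities that there is such a vector with $\rho(\mathbf v)\le(1+n^{-2})/p$, one with $\rho(\mathbf v)\le\rho_*$, and a concentrated one, respectively.

**Theorem 2.** *Suppose that $N^{2/3}(\ln N)^6\le t\le N/2$ and $2t+\log_2(N/t)-\frac12\le M\le N$. Over a field of characteristic $p$,*

$$P_E\le\Big(1+\frac2M\Big)V_p\,p^{-M}+o(1)$$

*as $N\to\infty$, uniformly in $t$, $M$ and the prime $p$.*

**Corollary 1.** *Let $N$ be sufficiently large, let $N^{2/3}(\ln N)^6\le t\le N/2$, and put $\mu=2t+\log_2(N/t)$. In every characteristic $p$,*

$$M^*\le\big\lceil\max\{\mu-\tfrac12,\ \log_p(2V_p)\}\big\rceil.\tag{8}$$

*If $p\ge4^t$, or the field is $\mathbb R$, then*

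$$\mu-2.1<M^*<\mu+0.5.\tag{9}$$

**Proof of Corollary 1.** If the right side of (8) exceeds $N$, use the identity matrix. Otherwise Theorem 2 gives $P_E\le\frac12+o(1)<1$ for that number of rows.

For $p\ge4^t$, inequality (2) gives

$$\log_p(2V_p)\le\mu-2+\log_2e+\frac1{2t}<\mu-\frac12.$$

This proves the upper bound in (9), and it passes to $\mathbb R$. In particular $M^*\le(2+o(1))t$. Theorem 1 then gives $M^*\ge2t-1+\log_2(N/M^*)\ge\mu-2-o(1)$. □

### 4.3. Proof of Theorem 2

Throughout, $n$ is sufficiently large and $C$ denotes an absolute constant that may change between occurrences.

For $P_{E1}$, a union bound over the $V_p$ candidate vectors gives

$$P_{E1}\le V_p\big((1+n^{-2})/p\big)^n\le(1+2/n)V_pp^{-n}.\tag{10}$$

For $P_{E2}$, put $d=2t$. The $w$ columns in a minimal support have rank $w-1$, so some $w-1$ rows determine $\mathbf v$ up to a scalar. Conditional on these rows, if $\rho(\mathbf v)\le\rho_*$, each other row annihilates $\mathbf v$ with probability at most $\rho_*$. There are at most $n^{n-w+1}$ choices of rows, so

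$$P_{E2}\le\sum_{w=1}^d\binom Nw(n\rho_*)^{n-w+1}\le(eN/d)^d(n\rho_*)^{n-d+1}.\tag{11}$$

We have $n\rho_*\le2^{-(1-4/\lambda^2)d}$, $n-d+1\ge\log_2(N/d)+\frac32$, and $\ln N=O(\lambda)$. Since $\log_2e<\frac32$,

$$P_{E2}\le2^{-(3/2-\log_2e-o(1))d}=o(1).\tag{12}$$

The bound on $P_{E3}$ needs three lemmas. Put $m=\lfloor n/\lambda^2\rfloor$. Call a binary matrix $\mathbf A$ with $n$ rows *stable* if $\|\mathbf{Az}\|_\infty\ge\|\mathbf z\|_\infty/5$ for every torus vector $\mathbf z$ with at most $m$ nonzero entries. Stability is preserved when columns are deleted.

**Lemma 1.** *If $n\le N\le n^2$, then $\mathbf Q$ is stable except with probability $2^{-n+O(n/\lambda)}$.*

**Proof.** Consider vectors $\mathbf z'$ with at most $m$ nonzero entries, all multiples of $1/(100n)$, and with $\|\mathbf z'\|_\infty\ge0.24$. There are at most $(100nN)^m=2^{O(n/\lambda)}$ of them. Flipping the bit of $\mathbf r$ at a largest entry shows that $\Pr(\|\mathbf r\cdot\mathbf z'\|<0.11)\le\frac12$. So, except with the stated probability, all of them satisfy $\|\mathbf{Qz}'\|_\infty\ge0.11$.

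Rounding to this grid gives $\|\mathbf{Qz}\|_\infty\ge0.1\ge\|\mathbf z\|_\infty/5$ for every $m$-sparse $\mathbf z$ with $\|\mathbf z\|_\infty\ge\frac14$. For any other nonzero $m$-sparse $\mathbf z$, choose a positive integer $a$ with $a\|\mathbf z\|_\infty\in[\frac14,\frac12]$. Then

$$a\|\mathbf{Qz}\|_\infty\ge\|\mathbf Q(a\mathbf z)\|_\infty\ge0.1\ge a\|\mathbf z\|_\infty/5.\qquad\square$$

The next lemma says that, outside a very small set, a large density can only come from short multiples of $\mathbf u$. Define

$$G_B(\mathbf u)=\#\{\xi\in\mathbb Z:\ |\xi|<B,\ |\xi\mathbf u|\le\lambda\}.$$

**Lemma 2.** *For $1\le B\le B_*$, the set*

$$\mathcal E_B=\{\mathbf u\in\mathbb T^n:\ D_B(\mathbf u)>G_B(\mathbf u)+n^{-3}\}$$

*has measure at most $n^{-10n}$.*

**Proof.** Let $\mathbf u$ be uniform and $k=\lceil\lambda\sqrt n\rceil$. Write $\mathbf u=(\mathbf u',\mathbf u'')$, where $\mathbf u''$ has $5k$ coordinates. Split the coordinates of $\mathbf u'$ into $b=\lceil\lambda^2\rceil$ nearly equal blocks. Let $\mathbf u^{(j)}$ be $\mathbf u'$ with block $j$ deleted. It has at least $n-2n/\lambda^2\ge\log_2B$ coordinates.

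*Step 1: a crude bound.* We claim that, except with probability $b\,2^{n-k^2}$,

$$D_B(\mathbf u')\le D_B(\mathbf u^{(j)})\le2^{3k}\quad\text{for all }j.\tag{13}$$

This is trivial if $B\le2^{3k}$. Otherwise, fix $j$ and keep only $a=\lfloor\log_2B\rfloor-k-1$ coordinates of $\mathbf u^{(j)}$, forming $\tilde{\mathbf u}$.

Suppose an arc of length $1/B$ contains $\mathbf r\cdot\tilde{\mathbf u}$ for more than $2^k$ vectors $\mathbf r\in\{0,1\}^a$. By (F1), these include $\mathbf r_0,\dots,\mathbf r_k$ whose differences $\mathbf r_i-\mathbf r_0$ are linearly independent, and each $\|(\mathbf r_i-\mathbf r_0)\cdot\tilde{\mathbf u}\|$ is at most $1/B$. By (F2), this has probability at most

$$2^{a(k+1)}(2/B)^k\le2^{n-k^2}.$$

If there is no such arc, (5) gives $D_B(\tilde{\mathbf u})\le4B\,2^{k-a}\le2^{2k+4}$. This proves (13).

*Step 2: few large Fourier coefficients.* Let

$$\Xi=\{\xi:\ |\xi|<B,\ |\xi\mathbf u'|^2\le n^{2/3}\}.$$

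We claim that $|\Xi|\le n^{50}$ except with probability $n^{-11n}$.

Put $H=\lceil n^{1/10}\rceil$ and $q=400$. Call $(\xi_1,\dots,\xi_q)$ *free* if it has no nontrivial integer relation $\sum h_j\xi_j=0$ with all $|h_j|<H$. In a greedy choice of such a tuple, at most $(2H)^q<n^{50}$ values are forbidden at each stage. So if $|\Xi|>n^{50}$, then $\Xi$ contains a free tuple.

Fix a free tuple and set

$$Z=\prod_i\prod_{j=1}^q\big(1+F_H(\xi_ju_i')\big).$$

Expanding in Fourier series and using freeness gives $\mathbb EZ=2^{q(n-5k)}\le2^{qn}$.

If $\xi_j\in\Xi$, at most $4H^2n^{2/3}=o(n)$ indices $i$ have $\|\xi_ju_i'\|>1/(2H)$. Every factor of $Z$ is at least $1$. Thus, by (4), a tuple contained in $\Xi$ has $Z\ge(0.4H)^{qn/2}$.

There are at most $(2B)^q\le2^{qn}$ tuples. By Markov's inequality, the total probability is at most $(40/H)^{qn/2}\le n^{-11n}$.

*Step 3: the remaining coefficients are small in $L^2$.* Fix $\mathbf u'$ satisfying the conclusions of Steps 1 and 2. Write $g_{\mathbf u'}=g_1+g_2$, where $g_1$ consists of the Fourier terms with $\xi\in\Xi$. Then

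$$\max|g_2|\le2^{3k}+n^{50}\le2^{3k+1}.$$

If $|\xi|<B$ and $\xi\notin\Xi$, some block $j$ contributes at least $n^{2/3}/b$ to $|\xi\mathbf u'|^2$. For this block, (3) gives

$$|\varphi_{\mathbf u'}(\xi)|\le e^{-n^{2/3}/b}\,|\varphi_{\mathbf u^{(j)}}(\xi)|.$$

Each $g_{\mathbf u^{(j)}}$ is a probability density bounded by $2^{3k}$. By Parseval's identity,

$$\int|g_2|^2\le e^{-2n^{2/3}/b}\sum_j\int g_{\mathbf u^{(j)}}^2\le b\,2^{3k}e^{-2n^{2/3}/b}\le2^{-20k}.$$

Hence $S=\{\theta:|g_2(\theta)|>2^{-k}\}$ has measure at most $2^{-18k}$.

*Step 4: the last coordinates remove the peaks.* Now expose $\mathbf u''$, and fix $\theta$. If more than $2^k$ vectors $\mathbf r\in\{0,1\}^{5k}$ satisfy $\theta-\mathbf r\cdot\mathbf u''\in S$, then $k$ linearly independent ones do, by (F1). By (F2), this has probability at most $2^{5k^2}2^{-18k^2}$.

Exclude this event for all $\theta$ that are multiples of $8^{-n}$. For these $\theta$,

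$$\big|\mathbb E_{\mathbf r}\,g_2(\theta-\mathbf r\cdot\mathbf u'')\big|\le2^{-k}+2^{k-5k}2^{3k+1}=3\cdot2^{-k}.$$

By (3),

$$\big|\mathbb E_{\mathbf r}\,g_1(\theta-\mathbf r\cdot\mathbf u'')\big|\le\sum_{\xi\in\Xi}|\varphi_{\mathbf u}(\xi)|\le G_B(\mathbf u)+n^{50}e^{-\lambda^2}.$$

These two averages sum to $g_{\mathbf u}(\theta)$. By (4), $g_{\mathbf u}$ has Lipschitz constant at most $10\cdot4^n$. Therefore $D_B(\mathbf u)\le G_B(\mathbf u)+n^{-3}$.

The total excluded probability is at most $b\,2^{n-k^2}+n^{-11n}+8^n2^{-13k^2}\le n^{-10n}$. □

**Lemma 3.** *Let $\mathbf A$ be an $n\times n$ matrix of independent fair bits. The probability that $\mathbf A$ is stable and has a concentrated kernel vector over $\mathbb F_p$ for some prime $p$ is at most $(\lambda^8/\sqrt n)^n$.*

**Proof.** Let $\mathbf v$ be such a vector and put $\mathbf u=\mathbf v/p\in\mathbb T^n$. Then $\mathbf{Au}=\mathbf 0$, and (6) gives

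$$D_B(\mathbf u)\ge B\rho(\mathbf v)\quad\text{for all }B.\tag{14}$$

Multiplying $\mathbf v$ by a nonzero scalar does not change $\rho(\mathbf v)$. We distinguish two cases. In each, we place a multiple of $\mathbf u$ in a set that does not depend on $p$.

**Case 1: $|\xi\mathbf u|>2\lambda$ for every $\xi$ not divisible by $p$.**

Let $B$ be least with $D_B(\mathbf u)>1+n^{-2}$. By (14), $2\le B\le\min(p,B_*)$. So $\mathbf u$ lies in the set $U_B\subseteq\mathbb T^n$ defined by

$$|\xi\mathbf u|>2\lambda\ \text{ for }0<|\xi|<B,\qquad D_{B-1}(\mathbf u)\le2,\qquad D_B(\mathbf u)>1+n^{-2}.$$

By (6), every $\mathbf u\in U_B$ has $L(\mathbf u,1/B)\le20/B$.

Partition $\mathbb T^n$ into cubes of side $\ell=1/(Bn^5)$. Let $\mathbf u\in U_B$ and $\boldsymbol\eta\in[-\ell,\ell]^n$. Since $B\ell\sqrt n<\lambda$, we have $G_B(\mathbf u+\boldsymbol\eta)=1$. For $0\le\tau\le1$, we also have

$$L\big(\mathbf u+\tau\boldsymbol\eta,\tfrac1{2B}\big)\le L(\mathbf u,1/B)\le20/B.$$

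Thus (4) and (5) give

$$\Big|\frac{d}{d\tau}g_{\mathbf u+\tau\boldsymbol\eta}(\theta)\Big|\le n\ell\cdot10B\cdot4B\cdot\frac{20}B=800n^{-4}.$$

It follows that $D_B(\mathbf u+\boldsymbol\eta)>1+n^{-3}$. So every cube meeting $U_B$ lies in $\mathcal E_B$. By Lemma 2, there are at most $(Bn^{-5})^n$ such cubes.

Fix a point $\mathbf u^*\in U_B$ in each of them. If the cube contains a kernel vector of $\mathbf A$, every row $\mathbf r$ satisfies $\|\mathbf r\cdot\mathbf u^*\|\le n\ell\le1/B$. This has probability at most $(20/B)^n$. Summing over cubes and over $B\le2^n$, Case 1 has probability at most $(40n^{-5})^n$.

**Case 2: some nonzero multiple of $\mathbf u$ has length at most $2\lambda$.**

*Normalization.* Replace $\mathbf u$ by that multiple. Let $\sigma_1\ge\dots\ge\sigma_n$ be the numbers $\|u_i\|$, and let $\mathbf z$ retain the $m$ largest entries of $\mathbf u$. Stability gives

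$$\sigma_1/5\le\|\mathbf{Az}\|_\infty=\|\mathbf A(\mathbf u-\mathbf z)\|_\infty\le n\sigma_m.$$

Put $h=\lfloor n/\lambda^4\rfloor$ and $\sigma=3\lambda^3/\sqrt n$, so that $\sigma\sqrt h\ge2\lambda$. Since $2^{\lfloor m/h\rfloor-1}>5n$, some $j\ge1$ with $(j+1)h\le m$ satisfies $\sigma_{(j+1)h}\ge\sigma_{jh}/2$. Moreover $0<\sigma_{jh}\le2\lambda/\sqrt h\le\sigma$.

Multiply $\mathbf u$ by $\lfloor\sigma/\sigma_{jh}\rfloor$. The resulting vector has the following property:

**(N)** At most $m$ of the numbers $\|u_i\|$ exceed $\sigma$, and at least $h$ lie in $[\sigma/4,\sigma]$.

It is nonzero, so (14) still applies and gives $D_{B_*}(\mathbf u)>1000$. For some $2\le B\le B_*$, it therefore lies in

$$W_B=\{\mathbf u\in\mathbb T^n\text{ satisfying (N)}:\ D_{B-1}(\mathbf u)\le1000<D_B(\mathbf u)\}.$$

*A net for $W_B$.* Now put $\ell=1/(4B\sqrt n)$. Let $\mathcal P$ be a maximal subset of $W_B$ whose points are more than $2\ell$ apart in $\|\cdot\|_\infty$. We claim that

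$$|\mathcal P|\le(C\lambda^6B/\sqrt n)^n.\tag{15}$$

Take $\mathbf u\in\mathcal P$ and let $\hat{\mathbf u}=\mathbf u+\boldsymbol\eta$, with $\boldsymbol\eta$ uniform on $[-\ell,\ell]^n$. By (5), some arc of length $1/B$ contains $\mathbf r\cdot\mathbf u$ for at least a fraction $250/B$ of all $\mathbf r$. For each of these $\mathbf r$, Chebyshev's inequality gives

$$\Pr\big(|\mathbf r\cdot\boldsymbol\eta|>\tfrac1{2B}\big)\le\tfrac1{12}.$$

By Markov's inequality, with probability at least $5/6$, at least half of them move by at most $1/(2B)$. In that event $L(\hat{\mathbf u},1/B)\ge125/B$, and (6) gives $D_B(\hat{\mathbf u})\ge12.5$. So either $\hat{\mathbf u}\in\mathcal E_B$ or $G_B(\hat{\mathbf u})\ge12$.

Suppose $G_B(\hat{\mathbf u})\ge12$. Since $\ell\le\sigma/8$, at least $h$ of the $\|\hat u_i\|$ lie in $[\sigma/8,2\sigma]$. For $5\le|\xi|\le1/(4\sigma)$ this gives

$$|\xi\hat{\mathbf u}|\ge5\sigma\sqrt h/8>\lambda.$$

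Only nine integers have $|\xi|\le4$. Hence some $\xi$ with $1/(4\sigma)<\xi<B$ satisfies $|\xi\hat{\mathbf u}|\le\lambda$.

At most $\lambda^2/\sigma^2\le m$ indices have $\|\xi\hat u_i\|>\sigma$. So at least $n-2m$ entries of $\hat{\mathbf u}$ lie in

$$\{\theta:\ \|\theta\|\le2\sigma,\ \|\xi\theta\|\le\sigma\}.$$

This set has measure at most $16\sigma^2$: the arc $\|\theta\|\le2\sigma$ is covered by at most $8\sigma\xi$ periods of length $1/\xi$, each contributing $2\sigma/\xi$. Summing over $\xi$ and over index sets, all such $\hat{\mathbf u}$ lie in one set of measure at most

$$4^n(16\sigma^2)^{n-2m}\le(C\lambda^6/n)^n,$$

where we used $n^{2m}\le e^{2n/\lambda}$.

The cubes $\mathbf u+[-\ell,\ell]^n$, for $\mathbf u\in\mathcal P$, are disjoint and have volume $(2B\sqrt n)^{-n}$. At least $5/6$ of each lies in this set or in $\mathcal E_B$. This proves (15).

*Union bound.* Let $\mathbf J$ be the all-ones matrix. Hoeffding's inequality, applied on two $\frac14$-nets of the unit sphere with at most $9^n$ points each, gives

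$$\Pr\big(\|\mathbf A-\mathbf J/2\|_{\rm op}>\lambda\sqrt n\big)\le81^ne^{-n\lambda^2/2}\le n^{-n}.$$

Assume this norm is at most $\lambda\sqrt n$, and that $\mathbf{Au}=\mathbf 0$ for some $\mathbf u\in W_B$. By maximality, some $\mathbf u^*=\mathbf u+\boldsymbol\eta$ lies in $\mathcal P$, with $\boldsymbol\eta\in[-2\ell,2\ell]^n$. The Euclidean norm of $\boldsymbol\eta$ is at most $1/(2B)$, and

$$\mathbf{Au}^*=(\mathbf A-\mathbf J/2)\boldsymbol\eta+\Big(\tfrac12\sum_i\eta_i\Big)\mathbf 1\pmod 1.$$

Round $\frac12\sum_i\eta_i$ to the nearest multiple $\theta$ of $1/B$. There are at most $n$ possible values of $\theta$. With $\varepsilon=\lambda/B$, we obtain

$$|\mathbf{Au}^*-\theta\mathbf 1|\le\varepsilon\sqrt n.\tag{16}$$

For fixed $\mathbf u^*$ and $\theta$, inequality (6) and $D_{B-1}(\mathbf u^*)\le1000$ give

$$\mathbb E\,e^{-\|\mathbf r\cdot\mathbf u^*-\theta\|^2/\varepsilon^2}\le\sum_{i\ge1}e^{-(i-1)^2}L(\mathbf u^*,i\varepsilon)\le C\varepsilon.$$

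The rows are independent, so Markov's inequality bounds the probability of (16) by $(C\lambda/B)^n$. Summing over $\mathcal P$, $\theta$ and $B$, Case 2 has probability at most $(C\lambda^7/\sqrt n)^n+n^{-n}$. Adding the two cases proves the lemma. □

We can now bound $P_{E3}$. A kernel vector of weight at most $2t\le n$ is a kernel vector of some $n\times n$ submatrix of $\mathbf Q$. Lemmas 1 and 3 give

$$P_{E3}\le2^{-n+O(n/\lambda)}+\Big(\frac{eN}{n}\cdot\frac{\lambda^8}{\sqrt n}\Big)^n=o(1),\tag{17}$$

because $n^{3/2}\ge N(\ln N)^9$ and $\lambda\le\ln N$. Combining (7), (10), (12) and (17) proves Theorem 2. □

### 4.4. Discussion

In the range of (9), restricting the queries to subset sums costs $\log_2(N/t)+O(1)$ more responses than a Reed–Solomon code. The gap between our two bounds comes from rounding and from the factor $e$ in (11). For $p<4^t$, we do not claim that (8) is optimal, since algebraic codes can beat the Gilbert–Varshamov bound.

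The proof also gives a statement about square matrices. Take $N=d=n$ in (10), in the first inequality of (11), and in the bound in (17). For every prime $p$, an $n\times n$ matrix of fair bits is then singular modulo $p$ with probability at most

$$\frac{1+2/n}{p-1}+2^{-n+O(n/\ln n)}.$$

Thus the exponent of [8] holds in the error term uniformly over all primes.

Some lower restriction on $t$ is necessary. Distinct $t$-sets of columns must have distinct integer sums, so $(t+1)^M\ge\binom Nt$. For $t=N^\alpha$ with $\alpha<1/3$, this already contradicts (9). The exponent $2/3$ is where random sign matrices stop achieving $(2+o(1))t$ [5]. We do not know whether other binary designs satisfy (9) below it.

## 5. Conclusions

We studied worst-case correction of $t$ labels by subset sums. For large $N$ and $N^{2/3}(\ln N)^6\le t\le N/2$, binary queries reach the larger of the Gilbert–Varshamov bound over the prime field and $2t+\log_2(N/t)$, up to an additive constant. In the same range, for characteristic at least $4^t$ and for real labels, our design is within two queries of optimal. The matrices are random, and we give no efficient decoder. Explicit designs, efficient decoding, and the exact additive constant are left for further work.

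## References

1. Seong, J.-T. Bounds on Performance for Recovery of Corrupted Labels in Supervised Learning: A Finite Query-Testing Approach. *Mathematics* **2023**, *11*, 3636.
2. Mazumdar, A.; Pal, S. Semisupervised Clustering by Queries and Locally Encodable Source Coding. *IEEE Trans. Inf. Theory* **2021**, *67*, 1141–1155.
3. Kim, D.; Chung, H.W. Binary Classification with XOR Queries: Fundamental Limits and an Efficient Algorithm. *IEEE Trans. Inf. Theory* **2021**, *67*, 4588–4612.
4. Bshouty, N.H.; Mazzawi, H. On Parity Check (0,1)-Matrix over $\mathbb Z_p$. *SIAM J. Discrete Math.* **2015**, *29*, 631–657.
5. Ferber, A.; Sah, A.; Sawhney, M.; Zhu, Y. Sparse recovery properties of discrete random matrices. *arXiv* **2022**, arXiv:2203.06115.
6. Fukshansky, L.; Needell, D.; Sudakov, B. An algebraic perspective on integer sparse recovery. *Appl. Math. Comput.* **2019**, *340*, 31–42.
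7. Konyagin, S.; Sudakov, B. An extremal problem for integer sparse recovery. *arXiv* **2019**, arXiv:1904.08661.
8. Tikhomirov, K. Singularity of random Bernoulli matrices. *Ann. Math.* **2020**, *191*, 593–634.
9. Jain, V.; Sah, A.; Sawhney, M. Rank deficiency of random matrices. *arXiv* **2021**, arXiv:2103.02467.
10. Maples, K. Singularity of random matrices over finite fields. *arXiv* **2010**, arXiv:1012.2372.
11. Nguyen, H.H.; Wood, M.M. Random integral matrices: Universality of surjectivity and the cokernel. *Invent. Math.* **2022**, *228*, 1–76.
12. Rudelson, M.; Vershynin, R. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* **2008**, *218*, 600–633.
13. Halász, G. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* **1977**, *8*, 197–211.
14. Odlyzko, A.M. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A* **1988**, *47*, 124–133.
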